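# A Cube-Root Round Bound for Second-Order Dual Decomposition in Network Utility Maximization with Convex Demands of Bounded Elasticity

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Bai and Raghunathan proposed to accelerate dual decomposition for Network Utility Maximization (NUM) by collecting the sensitivity of the link loads to the prices. We study how many price rounds this information can save on a network with $L$ links. When the demand curves are convex and have elasticities bounded above and below, as for weighted $\alpha$-fair utilities with fixed $\alpha$, we reach feasible rates of relative accuracy $\epsilon$ in $O((L\log L)^{1/3}\log(1/\epsilon))$ rounds. The bound is independent of the number of sources and their routes, and it needs no nondegeneracy. It improves on the factor $\sqrt L$ of interior point methods, at the cost of a more expensive computation between rounds. We also prove lower bounds for logarithmic utilities, unknown nonnegative routing matrices and $\epsilon=L^{-8}$. Without sensitivities, deterministic methods need $\Omega(L)$ rounds. With sensitivities, and reports of any fixed inverse polynomial precision, deterministic methods need $L^{1/4-o(1)}$ rounds and randomized methods need $L^{1/5-o(1)}$.

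## I. Introduction

In dual decomposition for NUM, the network posts a price on each of its $L$ links. Each source chooses its rate privately, and the network adjusts the prices after seeing the link loads [1], [2]. Bai and Raghunathan [3] let the sources also supply the derivatives of their rates. The network then knows the Jacobian of the loads and can apply a semismooth Newton method to the complementarity conditions. A diagonal form of this information was used earlier in [4]. The authors of [3] proved local superlinear convergence at nondegenerate solutions. In experiments with logarithmic utilities they needed fewer iterations than an interior point solver. They left the global analysis open.

This raises two questions. Do sensitivities reduce the number of rounds in the worst case? Can a method that uses them have a better guarantee than an interior point method?

The best earlier high-accuracy bound that we know for this information comes from path following. For $\alpha$-fair utilities [5], the dual function is compatible with the logarithmic barrier on the prices, so the theory of [6] gives $O(\sqrt L\log(1/\epsilon))$ rounds. First-order methods for fair allocation and related problems [7]–[9] depend polynomially on $1/\epsilon$. Global rates for regularized semismooth Newton methods [10] involve problem-dependent constants. Methods that query the components of a sum individually, such as [11], use more than link-level information.

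### A. Our Contribution

We answer both questions affirmatively, and show that a power of $L$ is unavoidable when reports have finite precision.

| Reports | Result | Conditions |
|---|---|---|
| Loads and sensitivities | $O((L\log L)^{1/3}\log(1/\epsilon))$ rounds suffice (Theorem 1) | Convex demands of bounded elasticity; exact reports or sufficiently fine inverse polynomial precision |
| Loads alone | $\lfloor (L-1)/2\rfloor$ rounds are necessary (Theorem 2) | Deterministic methods; exact reports |
| Loads and sensitivities | $L^{1/4-o(1)}$ rounds are necessary, or $L^{1/5-o(1)}$ with randomization (Theorem 3) | Any fixed inverse polynomial precision |

The upper bound covers every nonnegative routing matrix, including the binary ones of [3]. It also applies to log-optimal portfolios and maximum likelihood estimation of mixture weights (Corollary 1). The lower bounds use logarithmic utilities, $\epsilon=L^{-8}$, and unknown nonnegative matrices that are not binary.

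Our algorithm differs from those of [3], although it uses the same reports. It is a long-step barrier method whose centering steps are accelerated as in [12]. The metric is the Hessian at the running maximum of the iterates, together with an entropy term. Steps are shortened in a way similar to the momentum damping of [13]. The key estimate, Lemma 2, bounds the cost of this changing metric even when the solution is very far away in the initial one.

Balancing full steps against shortened steps gives the exponent $1/3$. Similar balances occur in width reduction [14], [15] and ball acceleration [16]. Those methods reweight individual terms or require a Hessian that is stable in a fixed norm, and neither is available here. Theorem 2 adapts the classical resisting oracle [17]. Theorem 3 uses a chain, as other second-order lower bounds do [18], and hides it by matching Taylor coefficients.

### B. Notation

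Inequalities, quotients and maxima of vectors are componentwise. We write $\mathbf 1$ for the vector of ones, $e_l$ for a coordinate vector, and $\|d\|_H^2=d^THd$. Throughout, $L\ge2$ and $0<\epsilon\le1/2$. In Sections II–IV, the constants $C,C_1,C_2$ depend only on the parameter $\kappa$ of Assumption 1, and $C$ may change from line to line.

### C. Organization of paper

Section II defines the problem and the reports. Section III develops a measure of distance to the central path. Section IV gives the algorithm and its round bound. Section V proves the lower bounds, and Section VI concludes.

## II. NUM as a Price Query Problem

Consider

$$\max_{x>0}\ \sum_{i=1}^N U_i(x_i)\quad\text{s.t.}\quad Rx\le c, \tag{1}$$

where $c>0$ and $R\in\mathbb R_+^{L\times N}$ has nonzero columns $r_i$. The demand $x_i(p)$ of source $i$ is the maximizer of $U_i(x)-px$.

*Assumption 1:* Each $U_i$ is strictly concave. Its demand is a positive, convex, continuously differentiable function on $(0,\infty)$. For a known $\kappa\ge1$,

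$$\kappa^{-1}\le -\frac{p\,x_i'(p)}{x_i(p)}\le\kappa\qquad\text{for all }p>0.$$

Weighted $\alpha$-fair sources have $x_i(p)=(w_i/p)^{1/\alpha_i}$. They satisfy the assumption for arbitrary weights $w_i>0$ whenever $\alpha_i\in[1/\kappa,\kappa]$. The utilities $w_i\ln x_i$ tested in [3] have $\kappa=1$.

Put $h_i=-x_i'$. The dual function, in its convex form, is

$$f(\lambda)=c^T\lambda+\sum_i\max_{x>0}\{U_i(x)-(r_i^T\lambda)x\}.$$

It satisfies $\nabla f=c-y$ and $\nabla^2f=H$, where

$$y(\lambda)=\sum_i x_i(r_i^T\lambda)\,r_i,\qquad H(\lambda)=\sum_i h_i(r_i^T\lambda)\,r_ir_i^T \tag{2}$$

are the *loads* and the *sensitivities*.

*Definition 1:* In a *round*, a coordinator posts $\lambda>0$ and receives $y(\lambda)$ and $H(\lambda)$. Reports have *precision* $\delta$ if each entry may carry an arbitrary relative error of at most $\delta$. The coordinator knows $c$, but not $R$ or the utilities. Its own computation is exact and is not counted.

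*Assumption 2:* A number $\rho>0$ is given such that the price $\lambda^\circ=\rho/c$ satisfies $y(\lambda^\circ)\le c/2$.

Every sufficiently large $\rho$ qualifies, so one can be found by doubling. For logarithmic utilities $\lambda^Ty(\lambda)=\sum_iw_i$, and we always take $\rho=2\sum_iw_i$. We measure accuracy relative to $B=c^T\lambda^\circ=L\rho$.

*Definition 2:* A price $\lambda>0$ is an *$\epsilon$-solution* if

$$c-y(\lambda)\ge0,\qquad \lambda^T(c-y(\lambda))\le\epsilon B. \tag{3}$$

This is the complementarity system of [3], solved to a tolerance. The rates that the sources choose at such a price are feasible, and their total utility is $f(\lambda)-\lambda^T(c-y(\lambda))$. By weak duality they are within $\epsilon B$ of optimal for (1), and

$$f(\lambda)-\inf f\le\epsilon B. \tag{4}$$

## III. Distance to the Central Path

We first consider one source and omit its index. Assumption 1 gives, for $p\le q$,

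$$\Big(\frac pq\Big)^{\kappa}\le\frac{x(q)}{x(p)}\le\Big(\frac pq\Big)^{1/\kappa},\qquad h(q)\le h(p)\le\kappa^2\Big(\frac qp\Big)^{\kappa+1}h(q). \tag{5}$$

For arbitrary $p,q>0$, define

$$D(p,q)=\int_q^p(x(q)-x(s))\,ds,$$

$$J(p,q)=D(p,q)+D(q,p)=(x(p)-x(q))(q-p).$$

For $p\le q$ we have

$$\frac{x(p)(q-p)^2}{\kappa q}\le J(p,q)\le\frac{\kappa\,x(p)(q-p)^2}{q},\qquad D(q,p)\ge\tfrac12J(p,q). \tag{6}$$

The bounds on $J$ follow from (5), using $1-t^{1/\kappa}\ge(1-t)/\kappa$ and $1-t^\kappa\le\kappa(1-t)$ on $[0,1]$. The bound on $D$ holds because $x(p)-x(s)$ is concave in $s$.

*Lemma 1:* Suppose Assumption 1 holds.

(i) For a convex combination $\bar p=\sum_k\alpha_kp_k$, we have $J(\bar p,q)\le2\sum_k\alpha_kJ(p_k,q)$.

(ii) If $p'\le2p$, then $J(p,q)\le C\,[D(p,q)+D(q,p')]$.

(iii) If $p/q\in[1/2,2]$, then $J(p,q')\le C\,[J(p,q)+J(q,q')]$ for every $q'>0$.

*Proof:* (i) Consider the function of $p$ that equals $J(p,q)$ for $p\le q$ and $D(p,q)$ for $p\ge q$. The first piece is a product of nonnegative, nonincreasing convex functions, so it is convex. The second piece is convex as well. Both attain their minimum, zero, at $q$, so the whole function is convex. By (6) it lies between $J/2$ and $J$. Apply Jensen's inequality.

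(ii) If $q\le p$, use (6). If $p\le q\le4p$, then $D(p,q)\ge\frac12h(q)(q-p)^2$ and $J(p,q)\le h(p)(q-p)^2$, so (5) suffices. Suppose $q>4p$. Since $D(q,\cdot)$ decreases on $(0,q]$, (5) and (6) give

$$D(q,p')\ge D(q,2p)\ge\tfrac12J(2p,q)\ge x(p)q/C\ge J(p,q)/C.$$

(iii) If $q'/q\in[1/4,4]$, each of the three values of $J$ is within a factor $C$ of $h(q)$ times the squared difference of its arguments. The claim follows from the triangle inequality. Otherwise $|p-q'|\le C|q-q'|$, and (5) and (6) give $J(p,q')\le CJ(q,q')$. ■

The next lemma is the main estimate. Simple telescoping would bound its left side by $h(p)(q-p)^2$, which exceeds $J(p,q)$ by a factor of order $q/p$ when $q$ is large. The lemma replaces that factor by a parameter $T$ that the algorithm controls.

*Lemma 2:* Suppose Assumption 1 holds. Let $T\ge1$, $a_0=\beta_0=p$, $\beta_0\le\beta_1\le\cdots$, and $0\le a_{k+1}\le T\beta_k$. Then for all $q>0$ and $K\ge1$,

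$$\sum_{k<K}h(\beta_k)\big[(q-a_k)^2-(q-a_{k+1})^2\big]\le C\,T\,J(p,q).$$

*Proof:* Put $\phi_k=(q-p)^2-(q-a_k)^2$, so that $\phi_0=0$. Write $\bar h_k=h(\beta_k)$ for $k<K$ and $\bar h_K=0$. Summation by parts turns the left side into

$$\sum_{k<K}(\bar h_k-\bar h_{k+1})\,\phi_{k+1},$$

whose coefficients are nonnegative.

Suppose $q\le2p$. The sum is at most $h(p)(q-p)^2$, while $J(p,q)\ge h(2p)(q-p)^2$. The claim follows from (5).

Suppose $q>2p$. Then

$$\phi_{k+1}=2(q-p)(a_{k+1}-p)-(a_{k+1}-p)^2\le2qT\beta_k .$$

Since $h$ is nonincreasing,

$$\sum_{k<K}(\bar h_k-\bar h_{k+1})\beta_k=p\,h(p)+\sum_{0<k<K}h(\beta_k)(\beta_k-\beta_{k-1})\le p\,h(p)+\int_p^\infty h\le(\kappa+1)x(p).$$

The sum is therefore at most $2(\kappa+1)Tq\,x(p)$. By (6), $q\,x(p)\le4\kappa J(p,q)$. ■

We return to the network. For $0<\mu\le\rho/4$, let

$$f_\mu(\lambda)=f(\lambda)-\mu\sum_l\ln\lambda_l .$$

Up to a constant, this is the dual function after adding $L$ auxiliary sources with routes $e_l$ and demand $\mu/p$. These sources satisfy Assumption 1. In the rest of Sections III and IV, sums over $i$ include them, while $y$ and $H$ keep their meaning from (2).

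Since $\nabla f(\lambda^\circ)\ge c/2$, convexity shows that $f_\mu$ has a unique minimizer $u=u_\mu>0$. It satisfies $c-y(u)=\mu/u$. Our measure of distance is

$$\Phi_\mu(z)=\nabla f_\mu(z)^T(z-u)=\sum_iJ_i(r_i^Tz,r_i^Tu).$$

With $s=u/z$, the auxiliary sources alone give

$$\Phi_\mu(z)\ge\mu\sum_l\frac{(s_l-1)^2}{s_l}. \tag{7}$$

*Lemma 3:* Suppose Assumptions 1–2 hold, and put $\eta=\epsilon/(48\kappa L)$. There is $C_1\ge4$ such that the following hold.

(i) $c^Tu\le3B$. For $\mu=\rho/4$, also $\Phi_\mu(\lambda^\circ)\le4L\mu$.

(ii) If $M\ge2$ and $\Phi_\mu(z)\le M\mu$, then $z/(2M)\le u\le2Mz$ and
$$\sum_l(s_l\ln s_l-s_l+1)\le M(1+\ln 2M).$$

(iii) If $\Phi_\mu(z)\le\mu/2$, then $\Phi_{\mu/2}(z)\le C_1L\mu/2$.

(iv) If $\epsilon\rho/4\le\mu\le\epsilon\rho/2$ and $\Phi_\mu(z)\le\eta^2\mu$, then $z$ is an $\epsilon$-solution.

*Proof:* (i) Monotonicity of $\nabla f$ gives $(\nabla f(\lambda^\circ)-\mu/u)^T(\lambda^\circ-u)\ge0$. Hence $\frac12c^Tu\le B+L\mu\le\frac54B$. For $\mu=\rho/4$ we have $0\le\nabla f_\mu(\lambda^\circ)\le c$, so $\Phi_\mu(\lambda^\circ)\le B=4L\mu$.

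(ii) By (7), $s_l+1/s_l\le M+2\le2M$. The second claim follows from (7) and

$$s\ln s-s+1\le(1+\max\{0,\ln s\})\frac{(s-1)^2}{s}.$$

To check this, use $\ln s\le s-1$. For $s\le1$, the left side is at most $(s-1)^2$. For $s\ge1$, it is at most $(s-1)\ln s$, and $s\ln s\le(s-1)(1+\ln s)$.

(iii) By (7), all $s_l$ lie in $[1/2,2]$. Since $r_i\ge0$, so do all ratios $r_i^Tz/r_i^Tu$. Lemma 1(iii) gives $\Phi_{\mu/2}(z)\le C[\Phi_\mu(z)+\Phi_{\mu/2}(u)]$. Finally, $\nabla f_{\mu/2}(u)=\mu/(2u)$ gives $\Phi_{\mu/2}(u)\le L\mu/2$.

(iv) Since $(s-1)^2/s\ge(\ln s)^2$, we have $e^{-\eta}u\le z\le e^\eta u$. By (5) and (i),

$$|y_l(z)-y_l(u)|\le2\kappa\eta\,c_l\le\frac{6\kappa\eta B}{u_l}\le\frac{\mu}{2u_l}.$$

Thus $0\le c-y(z)\le3\mu/(2u)$, and $z^T(c-y(z))\le2L\mu\le\epsilon B$. ■

## IV. Algorithm

Algorithm 1 receives a price $z$ and a bound $P\ge\Phi_\mu(z)$, and halves the bound. It uses a constant $\Gamma\ge1$, fixed in the proof of Lemma 4 and depending only on $\kappa$. Its other parameters are

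$$\theta=\kappa^{-1}e^{-(2\Gamma+1)(\kappa+1)/2},\qquad M=\max\{2,P/\mu\},\qquad \Lambda=M(1+\ln2M),$$

$$T=\max\{\Lambda^{2/3},\,64/\theta^2\},\qquad \tau=\theta/\sqrt T .$$

Note that $\tau\le1/8$ and $\tau T\ge8$. Given the matrix $H_k$ of iteration $k$, define the Bregman distances

$$E(a,v)=\sum_l\frac1{z_l}\Big(a_l\ln\frac{a_l}{v_l}-a_l+v_l\Big),\qquad V_k(a,v)=\frac{\|a-v\|_{H_k}^2}{2T}+\frac P\Lambda E(a,v).$$

Both are convex in each argument. The trial point of iteration $k$ is

$$\tilde v^k=\arg\min_{0\le a\le2Mz}\ \big\{\tau\nabla f_\mu(\lambda^k)^Ta+V_k(a,v^k)\big\}. \tag{8}$$

The entropy term makes this minimizer unique and positive.

**Algorithm 1:** Halve$(\mu,z,P)$

1. Set $z^0=v^0=b^0=z$ and $k=0$.
2. While $\tau\sum_{j<k}\gamma_j<\Gamma$:
   - Post $\lambda^k=(1-\tau)z^k+\tau v^k$ and obtain $\nabla f_\mu(\lambda^k)$.
   - Post $b^k$ and obtain $H_k=\nabla^2f_\mu(b^k)$.
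   - Compute $\tilde v^k$ from (8).
   - Let $\gamma_k$ be the largest $\gamma\in[0,1]$ with $(1-\gamma)v^k+\gamma\tilde v^k\le Tb^k$.
   - Set $v^{k+1}=(1-\gamma_k)v^k+\gamma_k\tilde v^k$.
   - Set $z^{k+1}=(1-\tau\gamma_k)z^k+\tau\gamma_k\tilde v^k$.
   - Set $b^{k+1}=\max\{b^k,z^{k+1}\}$ and increase $k$ by one.
3. Return $\bar z=\sum_{j<k}\gamma_jz^j\big/\sum_{j<k}\gamma_j$.

*Lemma 4:* Suppose Assumptions 1–2 hold, reports are exact, and $\Phi_\mu(z)\le P$. Then Algorithm 1 stops after at most $C\Lambda^{1/3}$ rounds, and $\Phi_\mu(\bar z)\le P/2$.

*Proof:* *Invariants.* We have $\tau v^k\le z^k$ for all $k$. This holds initially, and inductively

$$z^{k+1}\ge(1-\gamma_k)\tau v^k+\tau\gamma_k\tilde v^k=\tau v^{k+1}.$$

Consequently

$$v^k\le Tb^k/8,\qquad \lambda^k\le2z^k. \tag{9}$$

In particular $\gamma_k$ is well defined and positive. Also $z^{j+1}\ge e^{-2\tau\gamma_j}z^j$, so the loop condition gives

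$$(1-\tau)z^k\ge e^{-2\Gamma-1}b^k. \tag{10}$$

*One iteration.* Write

$$\Delta(a,b)=f_\mu(a)-f_\mu(b)-\nabla f_\mu(b)^T(a-b)=\sum_iD_i(r_i^Ta,r_i^Tb),$$

and let $F(a)=f_\mu(a)-f_\mu(u)=\Delta(a,u)$. Put $g=\nabla f_\mu(\lambda^k)$ and $\tilde z=(1-\tau)z^k+\tau\tilde v^k$.

Every point of the segment from $\lambda^k$ to $\tilde z$ is at least $(1-\tau)z^k$. By (5) and (10), $\nabla^2f_\mu\preceq\theta^{-2}H_k$ on this segment. Since $\tilde z-\lambda^k=\tau(\tilde v^k-v^k)$ and $\tau^2/\theta^2=1/T$,

$$\begin{aligned}F(\tilde z)&\le F(\lambda^k)+g^T(\tilde z-\lambda^k)+\frac{\|\tilde v^k-v^k\|_{H_k}^2}{2T}\\&\le(1-\tau)F(z^k)-\tau\Delta(u,\lambda^k)+\tau g^T(\tilde v^k-u)+\frac{\|\tilde v^k-v^k\|_{H_k}^2}{2T}.\end{aligned}$$

The second line uses that the linearization of $F$ at $\lambda^k$ is at most $F(z^k)$ at $z^k$ and equals $-\Delta(u,\lambda^k)$ at $u$.

By Lemma 3(ii), $u$ is feasible in (8). The optimality condition of (8) and the three-point identity for Bregman distances give

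$$\tau g^T(\tilde v^k-u)\le V_k(u,v^k)-V_k(u,\tilde v^k)-V_k(\tilde v^k,v^k). \tag{11}$$

Therefore

$$F(\tilde z)\le(1-\tau)F(z^k)-\tau\Delta(u,\lambda^k)+V_k(u,v^k)-V_k(u,\tilde v^k)-\frac P\Lambda E(\tilde v^k,v^k).$$

Now $(z^{k+1},v^{k+1})=(1-\gamma_k)(z^k,v^k)+\gamma_k(\tilde z,\tilde v^k)$. Multiply the last inequality by $\gamma_k$ and use the convexity of $F$, $V_k(u,\cdot)$ and $E(\cdot,v^k)$. This yields

$$\begin{aligned}&\tau\gamma_k\big[F(z^k)+\Delta(u,\lambda^k)\big]+\frac P\Lambda E(v^{k+1},v^k)\\&\qquad\le F(z^k)-F(z^{k+1})+V_k(u,v^k)-V_k(u,v^{k+1}).\end{aligned} \tag{12}$$

*Summation.* Add (12) over the first $K$ iterations. The right side has three parts.

- The terms in $F$ sum to at most $F(z)\le\Phi_\mu(z)\le P$.
- The entropy terms sum to at most $(P/\Lambda)E(u,z)\le P$, by Lemma 3(ii).
- For the quadratic terms, apply Lemma 2 to each source with $a_k=r_i^Tv^k$, $\beta_k=r_i^Tb^k$ and $q=r_i^Tu$. Its hypotheses hold because $r_i\ge0$ and $v^{k+1}\le Tb^k$. The factor $T$ cancels, and these terms sum to at most $C\Phi_\mu(z)\le CP$.

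Thus

$$\tau\sum_{k<K}\gamma_k\big[F(z^k)+\Delta(u,\lambda^k)\big]+\frac P\Lambda\sum_{k<K}E(v^{k+1},v^k)\le C_2P. \tag{13}$$

The constant $C_2$ does not depend on $\Gamma$. We take it larger by one than needed here, to leave room for errors in the reports.

*Number of iterations.* At most $\Gamma/\tau+1$ iterations have $\gamma_k=1$. If $\gamma_k<1$, then $v_l^{k+1}=Tb_l^k$ for some $l$. By (9), $v_l^{k+1}\ge8v_l^k$, so

$$E(v^{k+1},v^k)\ge\frac{Tb_l^k}{z_l}(\ln8-1)\ge T.$$

By (13), this happens at most $C_2\Lambda/T\le C_2\Lambda^{1/3}$ times. Since $1/\tau\le C\Lambda^{1/3}$ and each iteration uses two rounds, the round bound follows.

*Output.* By (9) and Lemma 1(ii), $\Phi_\mu(z^k)\le C[F(z^k)+\Delta(u,\lambda^k)]$. At termination $\tau\sum_k\gamma_k\ge\Gamma$. Lemma 1(i) and (13) then give $\Phi_\mu(\bar z)\le2CC_2P/\Gamma$, where $C$ is the constant of Lemma 1(ii). Choose $\Gamma=\max\{1,4CC_2\}$. ■

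Algorithm 2 follows the central path in long steps.

**Algorithm 2:** Accelerated dual decomposition (Barrier)

1. Set $z=\lambda^\circ$ and $\mu=\rho/4$.
2. Set $P=C_1L\mu$.
3. While $P>\mu/2$, replace $z$ by Halve$(\mu,z,P)$ and halve $P$.
4. If $\mu>\epsilon\rho/2$, halve $\mu$ and go to Step 2.
5. While $P>\eta^2\mu$, replace $z$ by Halve$(\mu,z,P)$ and halve $P$.
6. Return $z$.

**Theorem 1:** *Suppose Assumptions 1–2 hold. There is a constant $C$, depending only on $\kappa$, such that Algorithm 2 returns an $\epsilon$-solution after at most*

$$C\,(L\ln L)^{1/3}\ln(1/\epsilon)$$

*rounds, whenever the reports have precision $\delta\le(\epsilon/L)^C$.*

*Proof:* Suppose first that the reports are exact. Lemmas 3(i), 3(iii) and 4 show that $\Phi_\mu(z)\le P$ before each call and at termination. By Lemma 3(iv), the output is an $\epsilon$-solution.

Within Step 3, the ratio $P/\mu$ decreases geometrically from $C_1L$. By Lemma 4, this step costs $O((L\ln L)^{1/3})$ rounds, and it is executed $O(\ln(1/\epsilon))$ times. Step 5 makes $O(\ln(L/\epsilon))$ calls with $M=2$, each costing $O(1)$ rounds. This proves the bound.

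Now allow errors, and symmetrize the reported sensitivities $\hat H$. Let $\Pi$ denote any factor bounded by $(L/\epsilon)^{O(1)}$, with exponent depending only on $\kappa$. In every call $M\le\Pi$ and $P,\mu\ge B/\Pi$.

Consider a call with $\Phi_\mu(z)\le P$. The invariants (9) and (10) do not depend on the reports. All posted prices therefore lie between $e^{-2\Gamma-1}z$ and $2Mz$. By Lemma 3(i), Lemma 3(ii) and (5), we have $c^Tz\le\Pi B$, and the loads at these prices are at most $\Pi c$. For $b=b^k$ and any $d$, it follows that

$$|d^T(\hat H-H(b))d|\le\delta\,\|d/b\|_\infty^2\,b^TH(b)b\le\delta\kappa\,\|d/b\|_\infty^2\,b^Ty(b)\le\delta\,\Pi B\,\|d/b\|_\infty^2 .$$

The barrier Hessian contributes $\mu\|d/b\|_2^2$, which dominates this error for the stated $\delta$. Hence (8) remains convex, and (11) holds for the reported data.

The vectors $u,v^k,\tilde v^k$ all lie in $[0,2Mz]$, and $b^k\ge z$. Replacing the reported data in (11) by exact data therefore adds at most $\delta\Pi B$ to its right side, and hence to that of (12).

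Let $K_0\le\Pi$ be the iteration bound derived from (13). Over at most $K_0+1$ iterations, the errors sum to at most $P$ if the exponent $C$ is large enough. So (13) holds over these iterations, which forces termination within $K_0$ of them. The conclusion of Lemma 4 is unchanged, and so is the rest of the proof. ■

*Corollary 1:* Let $w_i>0$ with $\sum_iw_i=1$, and let $r_i\in\mathbb R^L_+$ be nonzero. The function $\sum_iw_i\ln(r_i^T\pi)$ can be maximized over the probability simplex to additive error $\epsilon$ with $O((L\ln L)^{1/3}\ln(L/\epsilon))$ evaluations of its gradient and Hessian. The implied constant is absolute.

*Proof:* Take $U_i=w_i\ln x_i$ and $c=\mathbf 1$, so that $\kappa=1$ and $B=2L$. With $S=\mathbf 1^T\lambda$ and $\pi=\lambda/S$, the dual function is $S-\ln S-\sum_iw_i\ln(r_i^T\pi)$ up to a constant. Apply Theorem 1 with accuracy $\epsilon/(2L)$ and use (4). ■

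*Remark 1:* Problem (8) is an explicit convex program in $L$ variables and involves no source. It costs more than the single linear system of a Newton step. Theorem 1 bounds the rounds of interaction with the sources, and makes no claim about arithmetic cost. Its constants are large and have not been optimized.

## V. Lower Bounds

All instances in this section have logarithmic utilities and $c=\mathbf 1$. Write $S=\mathbf 1^T\lambda$ and $\pi=\lambda/S$. If source $i$ has weight $w_i$ and route vector $\mathbf 1+d_i$, then up to a constant

$$f(\lambda)=S-W\ln S+\Psi(\pi),\qquad \Psi(\pi)=-\sum_iw_i\ln(1+d_i^T\pi),$$

where $W=\sum_iw_i$. Here $B=2WL$. By (4), every $\epsilon$-solution satisfies

$$\Psi(\pi)-\inf\Psi\le2WL\epsilon, \tag{14}$$

with the infimum taken over the simplex.

For $\|d\|_\infty<2$, a *pair with direction $d$* consists of two sources of weight one with route vectors $\mathbf 1\pm d/2$. It contributes $\varphi(d^T\pi)$ to $\Psi$, where

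$$\varphi(a)=-\ln(1-a^2/4)\ge a^2/4,\qquad \varphi(0)=\varphi'(0)=0 .$$

In both proofs we treat the output of an algorithm as one more posted price.

### A. Loads alone

**Theorem 2:** *Let $L\ge4$. Consider a deterministic algorithm that receives exact loads but no sensitivities. If it finds an $L^{-8}$-solution of every instance with logarithmic utilities and a nonnegative routing matrix, then it needs at least $\lfloor(L-1)/2\rfloor$ rounds on some instance.*

*Proof:* Put $k=\lfloor(L-1)/2\rfloor$, $\omega=L^{-2}$ and $d_0=\omega\mathbf 1$. Let $d_1,\dots,d_k$ be orthonormal vectors orthogonal to $\mathbf 1$. Take the pairs with directions $d_{j-1}-d_j$, so that $W=2k$ and

$$\Psi(\pi)=\sum_{j=1}^k\varphi(d_{j-1}^T\pi-d_j^T\pi).$$

The point $\mathbf 1/L+\omega\sum_{j\ge1}d_j$ lies in the interior of the simplex and has $\Psi=0$.

When the $i$-th price $\lambda^i$ is posted, choose $d_i$ orthogonal to $\mathbf 1$, to $d_1,\dots,d_{i-1}$, and to $\lambda^1,\dots,\lambda^i$. This is possible for $i\le k$, because there are $2i<L$ constraints. The terms of $\Psi$ with $j>i$ will have zero gradient at $\lambda^i$. The loads at $\lambda^i$ are therefore determined by the vectors already chosen.

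Each of the first $k$ prices has $d_k^T\pi=0$ and $d_0^T\pi=\omega$. By the Cauchy–Schwarz inequality,

$$\Psi(\pi)\ge\frac{\omega^2}{4k}>2WL\cdot L^{-8}.$$

By (14), none of these prices is a solution. ■

### B. Loads and sensitivities

A sensitivity report would expose the whole chain above. To prevent this, we add sources of very small weight. They cancel the derivatives of each piece of the chain to high order, until one of its two links receives a high price.

**Theorem 3:** *Fix $A>0$ and $0<\sigma<1/5$, and let $L$ be sufficiently large. Consider algorithms that receive loads and sensitivities of precision $L^{-A}$ and must find an $L^{-8}$-solution of every instance with logarithmic utilities and a nonnegative routing matrix. In the worst case:*

*(i) a deterministic algorithm needs at least $L^{1/4-\sigma}$ rounds;*

*(ii) a randomized algorithm with success probability at least $1/2$ needs at least $L^{1/5-\sigma}$ rounds.*

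*Proof:* Implied constants may depend on $A$ and $\sigma$. Let $\beta=1/4$ in case (i) and $\beta=1/5$ in case (ii). Set

$$t=\lfloor\log_2L\rfloor,\quad n=2^t,\quad Q=\lceil L^{\beta-\sigma}\rceil,\quad k=Qt,\quad s=L^{-3\beta},\quad \vartheta=sL^{-\sigma/4}.$$

For large $L$ we have $k\le L^{\beta-\sigma/2}$. It suffices to defeat the first $Q$ posted prices. Call link $l$ *high* at a price if $\pi_l>\vartheta$. At most $1/\vartheta$ links are high at any price.

*Masking one piece.* Fix an integer $m$ with $\sigma(m-1)/4\ge A+2$. Consider the degree-$m$ Taylor polynomials at zero of the functions $a\mapsto\ln(1+\xi^Ta)$, for $\xi\in[0,1]^2$. They span all bivariate polynomials of degree at most $m$ that vanish at zero. Indeed, applying a linear functional to them gives a polynomial in $\xi$ whose coefficients are nonzero multiples of the values of the functional on the monomials. If that polynomial vanishes on the square, the functional is zero.

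Choose a finite spanning family $\xi_1,\dots,\xi_J$, depending only on $m$. The Taylor coefficients of $\varphi(s(a_1-a_2))$ up to degree $m$ are $O(s^2)$. Hence there are $\nu_1,\dots,\nu_J$, with $0<\bar\nu:=\max_j|\nu_j|=O(s^2)$, such that

$$G(a)=\varphi(a_1-a_2)-\sum_{j=1}^J\nu_j\ln(1+\xi_j^Ta/s)$$

has all derivatives of order at most $m$ equal to zero at the origin. The derivatives of order $m+1$ of $a\mapsto G(sa)$ are $O(s^2)$ on $[0,1]^2$. Taylor's theorem gives

$$\|\nabla G\|+\|\nabla^2G\|=O\big((\vartheta/s)^{m-1}\big)=O(L^{-A-2})\quad\text{on }[0,\vartheta]^2. \tag{15}$$

*The instances.* Identify $n$ of the links with the binary words of length $t$. Draw an arc $(l,l')$ when $l'$ results from deleting the first bit of $l$ and appending a bit. This de Bruijn graph has $2n$ arcs, and each word occurs four times as an endpoint. A random walk of at least $t$ steps ends at a uniformly distributed word, whatever its start.

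Let $l_0,\dots,l_k$ be a walk that uses each arc at most $2t$ times, and put $\omega=1/(2k+2)$. Its instance has the following sources.

- There are pairs with directions $e_{l_0}-\omega\mathbf 1$ and $e_{l_{j-1}}-e_{l_j}$, for $1\le j\le k$.
- For each arc $(l,l')$ and each $j\le J$, there is a masking source with route vector $\mathbf 1+(\xi_{j1}e_l+\xi_{j2}e_{l'})/s$. Its weight is $(2t+1)\bar\nu+n_{ll'}\nu_j>0$, where $n_{ll'}$ counts the uses of the arc by the walk.
- One source with route vector $\mathbf 1$ brings the total weight to $W=L$.

The first two groups have total weight $O(k+Lts^2)=o(L)$, so the last source has weight at least one. Every load is therefore at least $1/S$, and every entry of $H$ is at least $1/S^2$.

Up to a constant, the dual function is $f^{(k)}$, where

$$f^{(j)}(\lambda)=f^{(0)}(\lambda)+\sum_{i=1}^jG(\pi_{l_{i-1}},\pi_{l_i})$$

and $f^{(0)}$ depends on the walk only through $l_0$.

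*A solution must make $l_k$ high.* Since $0\le\ln(1+a)\le a$ for $a\ge0$, the masking sources contribute between $-O(ts)$ and $0$ to $\Psi$. Setting $\pi_l=\omega$ on the links of the walk, and spreading the remaining mass elsewhere, shows that $\inf\Psi\le0$. If $l_k$ is not high, then $\pi_{l_k}\le\vartheta\le\omega/2$. The Cauchy–Schwarz inequality gives

$$\Psi(\pi)\ge\frac1{64(k+1)^3}-O(ts)\ge\frac1L,$$

because $tsk^3\to0$ and $k^3=o(L)$. Such a price violates (14).

*The reports.* Answer the $i$-th price with the loads and sensitivities of $f^{(it)}$. Suppose that

$$\text{for each } i\le Q,\text{ none of } l_{it},\dots,l_k \text{ is high at the $i$-th price.} \tag{16}$$

Then (15) applies to every term of $f^{(k)}-f^{(it)}$ at that price. The first and second partial derivatives of $\pi_l$ with respect to $\lambda$ are $O(1/S)$ and $O(1/S^2)$. Each reported entry thus has relative error $O(kL^{-A-2})\le L^{-A}$. The reports are valid for the instance, and none of the $Q$ prices is a solution. It remains to produce a walk satisfying (16).

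*Deterministic algorithms.* Call a word *safe* for a set $\mathcal B$ if a random walk of $t$ steps from it avoids $\mathcal B$, start included, with probability at least $1/2$. A walk with uniform start meets $\mathcal B$ with probability at most $(t+1)|\mathcal B|/n$. By Markov's inequality, the fraction of unsafe words is at most $2(t+1)|\mathcal B|/n$.

Start with $\mathcal B_0=\emptyset$ and any $l_0$. When the $i$-th price is posted, form $\mathcal B_i$ by adding to $\mathcal B_{i-1}$ the words that are high at this price and the words $l_0,\dots,l_{(i-1)t}$. Then $|\mathcal B_i|\le Q/\vartheta+k+1$. Since $\beta=1/4$, the fraction of words unsafe for $\mathcal B_i$ is $O(L^{-\sigma/4})<1/2$.

Inductively, $l_{(i-1)t}$ is safe for $\mathcal B_{i-1}$. A random continuation of $t$ steps avoids $\mathcal B_{i-1}$ with probability at least $1/2$. Its endpoint is uniform, so it is safe for $\mathcal B_i$ with probability greater than $1/2$. Choose a continuation with both properties, and answer with $f^{(it)}$.

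The resulting walk satisfies (16). Nonconsecutive blocks of $t$ steps are disjoint, so each arc is used at most $2t$ times. This proves (i).

*Randomized algorithms.* Draw a random walk with uniform start, and run the algorithm against the answers $f^{(it)}$. The $i$-th price depends only on the algorithm's random choices and on $l_0,\dots,l_{(i-1)t}$. Given these, each $l_j$ with $j\ge it$ is uniform. Since $\beta=1/5$, condition (16) fails with probability at most

$$\frac{Q(k+1)}{n\vartheta}=O(L^{-3\sigma/4}).$$

Any two distinct positions of the walk hold the same word with probability $1/n$, as one sees by exposing the bits of the later word in order. Hence all its words are distinct except with probability at most $k^2/n=o(1)$.

With probability $1-o(1)$, the walk therefore defines an instance, all reports are valid for it, and the algorithm fails. By averaging, some fixed walk has this property with probability greater than $1/2$ over the algorithm's choices. On its instance, give the above answers whenever they are valid and exact answers otherwise. This proves (ii). ■

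## VI. Conclusion

The sensitivity reports proposed in [3] give a polynomial saving in rounds. For logarithmic utilities, unknown nonnegative routing matrices and accuracy $L^{-8}$, deterministic methods need $\Omega(L)$ rounds without them. With them, and with reports of precision $L^{-A}$ for any sufficiently large fixed $A$, the optimal deterministic number of rounds lies between $L^{1/4-o(1)}$ and $L^{1/3+o(1)}$. The upper bound extends to all convex demands of bounded elasticity, and shows that the $\sqrt L$ of path following is not the limit for this information.

We have not determined the exact exponent. It also remains open whether the lower bounds hold for binary routing matrices, whether Theorem 3 holds for exact reports, and whether (8) can be solved efficiently in a distributed manner.
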